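# Learning Every Context of a Linear Combination of MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear combination of MDPs, a context in the simplex mixes $d$ unknown tabular MDPs of horizon $H$. Regret in this model can be minimized in polynomial time. We ask when the learning can stop. The learner recruits contexts of its choice in $T$ successive cohorts and must then commit to a near-optimal policy for *every* context. Up to polynomial factors, the worst-case number of episodes required is
$$\exp\Big(\widetilde\Theta\big(\min\{d/T,\ \sqrt{H/T},\ H/T^2\}\big)\Big).$$
For large $d$, contexts fixed in advance therefore cost $\exp(\widetilde\Theta(\sqrt H))$ episodes, and $\widetilde\Theta(\sqrt H)$ cohorts are necessary and sufficient for a polynomial sample size. Under the randomized exponential time hypothesis, the optimal running time is $\exp(\widetilde\Theta(\min\{d,\sqrt H\}))$, however many cohorts are allowed.

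## 1 INTRODUCTION

Contextual Markov decision processes (CMDPs) model sequential treatment of a population. Each patient has a feature vector, which determines an MDP. For contexts that mix $d$ base MDPs, Modi and Tewari (2020) give an efficient algorithm with regret $\widetilde O(dSH^2\sqrt{AK})$ over $K$ episodes. They also bound the number of poorly treated patients. Those patients may arrive at any time, so the guarantee never says that learning is finished.

How large must a trial be if the resulting treatment rule has to work for every future patient? When $H=1$, it suffices to recruit the $d$ pure types. This fails in an MDP. Take a chain in which the first base MDP advances only from odd states and the second only from even states. Neither pure type gets past the second state, while their equal mixture travels about $H/2$ states. A mixture can thus depend on parameters that no pure type reveals, and the useful mixtures are not known in advance.

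Recruitment normally proceeds in a few waves, so we count cohorts as well as episodes. Our contributions are the following.

- We determine the trade-off between cohorts and episodes, up to logarithmic factors in the exponent (Theorems 4.1 and 5.1). For large $d$ it changes form at $T=H^{1/3}$ and reaches polynomial size near $T=\sqrt H$.
- We show that a state reachable with inverse-polynomial probability in some mixture is reachable with probability $\exp(-\widetilde O(\sqrt H))$ in a smoothed mixture of only $\widetilde O(\sqrt H)$ base MDPs (Lemma 3.2). This gives a subexponential trial with one cohort.
- We give a maximum-entropy recruitment rule that explores $H$ layers with $\widetilde O(\sqrt H)$ cohorts of polynomial size.
- We show that the running time of the one-cohort method is essentially optimal among all learners, under a standard complexity assumption (Theorem 6.1).

## 2 SETTING AND NOTATION

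We use the linear combination model of Modi et al. (2018), which is Example 2.4 of Modi and Tewari (2020). There are $d$ unknown base MDPs with kernels $P^i$ and mean rewards $r^i$. They share $S$ states, $A$ actions, a horizon $H$ and a start state $s_1$, where $d,S,A,H\ge2$. A context $x$ in the probability simplex $\Delta\subset\mathbb R^d$ defines an MDP $M_x$ with
$$P_x=\sum_i x_iP^i,\qquad r_x=\sum_i x_ir^i .$$
Rewards lie in $[0,1]$. We may think of each transition as drawing a fresh hidden *label* $i\sim x$ and then following $P^i$. We write $v_x^\pi$ and $v_x^*$ for the value of $\pi$ and the optimal value.

A **$T$-cohort learner** works in $T$ rounds. At the start of each round it fixes a list of contexts, using all earlier observations. It then plays one episode in each listed context, and may change its policy freely between episodes. After at most $K$ episodes in total, it outputs a map $x\mapsto\hat\pi_x$. The learner is **$\epsilon$-correct** if, in every CMDP, with probability at least $2/3$,
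$$v_x^*-v_x^{\hat\pi_x}\le\epsilon\quad\text{for all }x\in\Delta .$$
The case $T=1$ includes contexts drawn from any fixed distribution.

**Additional notation.** Set
$$\phi=\min\{d/T,\ \sqrt{H/T},\ H/T^2\},\qquad L=\log(dSAH/\epsilon),\qquad \theta=\epsilon/(6H).$$
A tilde on $O$ or $\Theta$ hides powers of $L$. We write $PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$.

In the upper bounds, $\epsilon\le1$ and each state includes its step index. This multiplies $S$ by $H$ and at most doubles $L$. With that convention, let $\Lambda=\log(2S)$.

A state-action path contains $H-1$ transitions. So for any Markov policy and any such path,
$$z\ge(1-1/H)x\ \text{ coordinatewise}\quad\Longrightarrow\quad \Pr\nolimits_z(\text{path})\ge e^{-1}\Pr\nolimits_x(\text{path}).\tag{1}$$

### 2.1 KNOWN STATES AND ESCAPE PROBABILITIES

For a set $\mathcal K$ of states, we use three probabilities in $M_x$, each maximized over policies:

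- $F^\ell_{\mathcal K}(x,s)$ is the probability, starting at $s$, of visiting a state outside $\mathcal K$ within $\ell$ transitions and before the episode ends. It equals $1$ if $s\notin\mathcal K$.
- $F_{\mathcal K}(x)=F^H_{\mathcal K}(x,s_1)$ is the *escape probability*. It does not increase as $\mathcal K$ grows.
- $p_{\mathcal K}(x,s)$ is the probability, starting at $s_1$, that $s$ is the first state visited outside $\mathcal K$.

Estimated base MDPs are **$\xi$-accurate on $\mathcal K$** if, for all $s\in\mathcal K$, $a$ and $i$, the next-state distribution has $\ell_1$ error at most $\xi/H$ and the mean reward has error at most $\xi/H$. A hat marks a quantity computed from the estimates. Trajectories stopped on leaving $\mathcal K$ then have true and estimated laws within total variation $\xi$. Hence
$$|\hat F^\ell_{\mathcal K}-F^\ell_{\mathcal K}|\le\xi,\qquad|\hat p_{\mathcal K}-p_{\mathcal K}|\le\xi.\tag{2}$$

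Our learners output, for each $x$, an optimal policy of the estimated MDP in which rewards stop on leaving $\mathcal K$. The estimated value of any policy is off by at most $HF_{\mathcal K}(x)+2H\xi$. The output is therefore $\epsilon$-optimal for all contexts once
$$\xi\le\theta\qquad\text{and}\qquad\max_{x\in\Delta}F_{\mathcal K}(x)\le\theta.\tag{3}$$

## 3 EXPLORATION AND CONTEXT SAMPLING

The algorithms use two tools. The first says that one cohort can handle almost all of any given distribution over contexts.

**Lemma 3.1 (One cohort).** *Let $\xi,\delta\in(0,1)$, let $\mu$ be a distribution on $\Delta$, and suppose the estimates are $\xi$-accurate on $\mathcal K$. There is a one-cohort procedure* Explore$(\mu)$ *whose numbers of episodes, draws from $\mu$ and arithmetic operations are $\mathrm{poly}(d,S,A,H,1/\xi,\log(1/\delta))$. With probability at least $1-\delta$, it returns $\mathcal K'\supseteq\mathcal K$ and $\xi$-accurate estimates on $\mathcal K'$ such that*
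$$\mu\{x:F_{\mathcal K'}(x)>3\xi\}\le\xi .$$

The second tool compares a context with a small sample from it.

**Lemma 3.2 (Context sampling).** *Fix $\mathcal K,s,\ell$ and write $F=F^\ell_{\mathcal K}(\cdot,s)$. Let $\hat x$ be the empirical distribution of $m$ independent labels from $x$, and let $\tilde x=(m\hat x+\mathbf 1/d)/(m+1)$.*

*(a) With probability at least $1/2$,*
$$F(\hat x)\ge F(x)^2-4\ell\Lambda/m .$$

*(b) Let $m\ge32\Lambda$ and $\lambda=\log_2(d(m+1))$. With probability at least $1/2$,*
$$F(\tilde x)\ge\big(F(x)\,e^{-17\ell\Lambda/m}\big)^{\lambda}.$$

*(c) Let $G>0$ and $F(x)\le e^{-G}$. With probability at least $1-SAe^{-G}$,*
$$F(\hat x)\le(\log2)/G+\ell/m .$$

Part (b) remains useful when $m$ is much smaller than $\ell$, so that each sampled label recurs many times in one trajectory. The proofs are in Appendices A and B.

## 4 ALGORITHMS THAT LEARN EVERY CONTEXT

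**Theorem 4.1 (Upper bound).** *For every $T\ge1$ and $\epsilon\in(0,1]$ there is an $\epsilon$-correct $T$-cohort learner with*
$$K\le\mathrm{poly}(d,S,A,H,1/\epsilon)\cdot\exp\big(O(L^3\phi)\big).$$
*For $T=1$, its running time obeys a bound of the same form.*

We use two methods. Both start from $\mathcal K_0=\emptyset$ and call Explore once per cohort, with a fixed $\xi$ and $\delta=1/(3T)$. Let $\mathcal K_t$ be the known set after cohort $t$. Throughout this section we work on the event, of probability at least $2/3$, that all calls succeed.

### 4.1 ELIMINATION ON A WITNESS SET

Call a finite set $\mathcal Z\subset\Delta$ a **$\beta$-witness set** if, for every CMDP of the given size and every $\mathcal K$,
$$\max_{x\in\Delta}F_{\mathcal K}(x)>\theta\quad\Longrightarrow\quad\max_{z\in\mathcal Z}F_{\mathcal K}(z)\ge\beta .$$

> **Algorithm 1: Witness elimination**
>
> Set $\mathcal Z_0=\mathcal Z$ and $\xi=\min\{\theta,\ \beta/6,\ \tfrac12|\mathcal Z|^{-1/T}\}$. For $t=1,\dots,T$, while $\mathcal Z_{t-1}\neq\emptyset$:
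>
> 1. Call Explore on the uniform distribution over $\mathcal Z_{t-1}$.
> 2. Set $\mathcal Z_t=\{z\in\mathcal Z_{t-1}:\hat F_{\mathcal K_t}(z)>4\xi\}$.

**Lemma 4.2.** *On a $\beta$-witness set, Algorithm 1 achieves (3).*

*Proof.* By (2), each member of $\mathcal Z_t$ has $F_{\mathcal K_t}>3\xi$. Lemma 3.1 gives $|\mathcal Z_t|\le\xi|\mathcal Z_{t-1}|$, so every context is removed within $T$ cohorts. From its removal onward, a context has escape probability at most $5\xi<\beta$. The witness property now gives (3). ∎

We need three witness sets.

1. **Grid.** Take the contexts whose coordinates are multiples of $1/(dH)$. Rounding $(1-1/H)x$ upward gives total mass at most one, so some grid point dominates it. By (1), we may take $\beta=\theta/e$, with $|\mathcal Z|\le(dH+1)^d$.
2. **Sparse contexts.** Take all possible values of $\tilde x$ for a given $m\ge32\Lambda$. Then $|\mathcal Z|\le d^m$. By Lemma 3.2(b), we may take $\beta=(\theta e^{-17H\Lambda/m})^\lambda$.
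3. **Barycenter.** Take $\mathcal Z=\{\mathbf 1/d\}$. Since $\mathbf 1/d\ge x/d$, we may take $\beta=\theta d^{-H}$.

### 4.2 MAXIMUM-ENTROPY RECRUITMENT

The term $H/T^2$ needs another idea. A trajectory that leaves $\mathcal K_T$ must leave all of $\mathcal K_0\subseteq\dots\subseteq\mathcal K_T$ within $H$ steps. Most of its successive exits are only $O(H/T)$ steps apart. Behavior over such a short window can be detected from $\widetilde O(H/T)$ labels, which carry $\widetilde O(H/T)$ entropy. We arrange that each short window uses up entropy of order $\log K$. There are order $T$ such windows, which leads to $\log K=\widetilde O(H/T^2)$.

Fix the parameters
$$c=2^{-8},\qquad \ell=\lfloor4H/T\rfloor,\qquad m=1+\lceil128\,\ell\Lambda/c^2\rceil,$$
$$G=\frac{8m\log d}{T}+8\log(4SA)+\frac{64}{c^2},\qquad \xi=\frac{\theta e^{-G}}{24ST}.$$

For a distribution $\mu$ on contexts, let $\nu_\mu=\int x^{\otimes m}\,d\mu(x)$. This is the law of $m$ labels drawn from one random context. For a compact set $\mathcal X\subseteq\Delta$, define
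$$\Psi(\mathcal X)=\max_{\mu\text{ on }\mathcal X}\mathrm{Ent}(\nu_\mu),$$
where $\mathrm{Ent}$ is Shannon entropy. We set $\Psi(\emptyset)=-\infty$. The function $\Psi$ is monotone and lies in $[0,m\log d]$ on nonempty sets.

Define
$$\mathcal R_t(s)=\Big\{x:\hat p_{\mathcal K_{t-1}}(x,s)\ge\frac{\theta}{4ST}\Big\},\qquad \mathcal E_t(s)=\Big\{x:\hat F^\ell_{\mathcal K_t}(x,s)\ge\frac c2\Big\}.$$
The learner knows the first set before cohort $t$ and the second after it. Say that $x$ **stalls at $t$** if $x\in\mathcal R_t(s)\cap\mathcal E_t(s)$ for some $s$. Let $\mathcal X_t^j$ be the set of contexts that stall at least $j$ times in cohorts $1,\dots,t$. All these sets are compact.

> **Algorithm 2: Maximum-entropy recruitment**
>
> For $t=1,\dots,T$:
>
> 1. For each $0\le j<t$ and each $s$ with $\mathcal X_{t-1}^j\cap\mathcal R_t(s)\ne\emptyset$, choose $\mu_{j,s}$ attaining $\Psi(\mathcal X_{t-1}^j\cap\mathcal R_t(s))$.
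> 2. Call Explore on the average of these distributions, or on an arbitrary distribution if there are none.

**Lemma 4.3 (Entropy calculus).** *The following hold for compact sets of contexts.*

*(a) $\Psi(\mathcal X_1\cup\dots\cup\mathcal X_n)\le\max_k\Psi(\mathcal X_k)+\log n$.*

*(b) Let $\mu$ attain $\Psi(\mathcal X)$ and let $\mathcal X'\subseteq\mathcal X$. Suppose $E\subseteq[d]^m$ has $\nu_\mu(E)\le e^{-G/2}$ and $x^{\otimes m}(E)\ge1/2$ for all $x\in\mathcal X'$. Then $\Psi(\mathcal X')\le\Psi(\mathcal X)-G/4+\log2$.*

*Proof.* The entropy of a mixture of $n$ laws exceeds their average entropy by at most $\log n$. This gives (a).

For (b), let $\nu'$ be a mixture of laws $x^{\otimes m}$ with $x\in\mathcal X'$. The law $\nu_\mu$ maximizes entropy over a convex set containing $\nu'$. The Pythagorean inequality (Csiszár, 1975) and data processing give
$$\mathrm{Ent}(\nu_\mu)-\mathrm{Ent}(\nu')\ge\mathrm{KL}(\nu'\|\nu_\mu)\ge\nu'(E)\log\frac1{\nu_\mu(E)}-\log2\ge\frac G4-\log 2 .\qquad∎$$

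**Lemma 4.4.** *No context stalls $T/2$ or more times.*

*Proof.* Fix $t,j,s$ with $\mathcal Y=\mathcal X_{t-1}^j\cap\mathcal R_t(s)$ nonempty. Write $F=F^\ell_{\mathcal K_t}(\cdot,s)$. Let $E$ be the set of label sequences whose empirical distribution satisfies $F(\hat x)\ge c^2/32$.

For $x\in\mathcal E_t(s)$, (2) gives $F(x)\ge c/4$. Since $4\ell\Lambda/m\le c^2/32$, Lemma 3.2(a) gives $x^{\otimes m}(E)\ge1/2$.

For $x\in\mathcal Y$, a policy can first head for $s$ and then try to escape. Thus
$$F_{\mathcal K_t}(x)\ge p_{\mathcal K_{t-1}}(x,s)\,F(x)\ge\frac{\theta}{8ST}F(x).$$
At most $ST$ distributions were averaged. By Lemma 3.1, the left side is at most $3\xi$ outside a set of $\mu_{j,s}$-mass at most $ST\xi\le e^{-G}$. Outside that set, $F(x)\le e^{-G}$. Since $(\log 2)/G+\ell/m<c^2/32$, Lemma 3.2(c) gives
$$\nu_{\mu_{j,s}}(E)\le(1+SA)e^{-G}\le e^{-G/2}.$$
Lemma 4.3(b) now yields
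$$\Psi(\mathcal Y\cap\mathcal E_t(s))\le\Psi(\mathcal X_{t-1}^j)-G/4+\log2 .$$

By the definition of stalling,
$$\mathcal X_t^{j+1}=\mathcal X_{t-1}^{j+1}\cup\bigcup_s\big(\mathcal X_{t-1}^j\cap\mathcal R_t(s)\cap\mathcal E_t(s)\big).$$
We have $\mathcal X_t^0=\Delta$, and $\mathcal X_0^j=\emptyset$ for $j\geq 1$. Induction with Lemma 4.3(a) gives
$$\Psi(\mathcal X_t^j)\le m\log d+t\log(2S+2)-jG/4 .$$
For $t=T$ and $j\ge T/2$ the right side is negative, so the set is empty. ∎

**Lemma 4.5.** *If $T\ge\log_2(2/\theta)$, Algorithm 2 achieves (3).*

*Proof.* Fix the sets $\mathcal K_0,\dots,\mathcal K_T$ and suppose $F_{\mathcal K_T}(x)>\theta$. Run a policy attaining this probability in $M_x$. Let $\tau_t$ be the first step outside $\mathcal K_t$, or $\infty$ if there is none. Then $1=\tau_0\le\dots\le\tau_T$ and $\Pr(\tau_T\le H)>\theta$.

Call $(t,s)$ *rare* if $\Pr(s_{\tau_{t-1}}=s)<\theta/(2ST)$. The probability that some rare pair occurs is at most $\theta/2$.

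Call $t$ *lucky* if $\tau_t\le H$ and $\tau_t-\tau_{t-1}\le\ell$, although $F^\ell_{\mathcal K_t}(x,s_{\tau_{t-1}})<c$. The trajectory up to $\tau_{t-1}$ determines which earlier indices are lucky. Given that trajectory, $t$ is lucky with probability at most $c$. So the probability of $T/4$ or more lucky indices is at most
$$2^Tc^{T/4}=2^{-T}\le\theta/2 .$$

Some trajectory therefore has $\tau_T\le H$, no rare pair, and fewer than $T/4$ lucky indices. Since $\ell+1>4H/T$, fewer than $T/4$ of its indices have $\tau_t-\tau_{t-1}>\ell$. Each remaining index satisfies, with $s=s_{\tau_{t-1}}$,
$$p_{\mathcal K_{t-1}}(x,s)\ge\frac{\theta}{2ST},\qquad F^\ell_{\mathcal K_t}(x,s)\ge c .$$
By (2), $x$ stalls at all these indices. There are more than $T/2$ of them, contradicting Lemma 4.4. ∎

### 4.3 PROOF OF THEOREM 4.1

With $d$ cohorts, Algorithm 1 on the grid has $\log(1/\xi)=O(L)$ and uses polynomially many episodes. So assume $T\le d$. By Lemma 3.1, it suffices to achieve (3) with $\log(1/\xi)=O(L+L^3\phi)$.

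- If $\phi=d/T$, run Algorithm 1 on the grid. Then $\log(1/\xi)=O(L+L\phi)$.
- If $\phi=\sqrt{H/T}$, then $T^3\le H$ and $\phi\ge1$. Run Algorithm 1 on the sparse contexts with $m=\lceil32\Lambda\sqrt{HT}\rceil$. Both $T^{-1}\log|\mathcal Z|$ and $\log(1/\beta)$ are $O(L^2\phi)$.
- If $\phi=H/T^2$ and $T\ge\log_2(2/\theta)$, run Algorithm 2. Then $\log(1/\xi)=O(L+L^2\phi)$.
- If $\phi=H/T^2$ and $T<\log_2(2/\theta)$, run Algorithm 1 on the barycenter. Then $\log(1/\xi)=O(LH)=O(L^3\phi)$.

For $T=1$, one of the first two cases applies and $|\mathcal Z|\le1/\xi$. The running time is then polynomial in $d,S,A,H$ and $1/\xi$. ∎

## 5 LOWER BOUND

**Theorem 5.1 (Lower bound).** *There are absolute constants $c_1,C>0$ with the following property. If $S\ge CdH^2$, $\epsilon\le H/8$ and $\phi\ge C\log(2T)$, every $\epsilon$-correct $T$-cohort learner has $K\ge e^{c_1\phi}$.*

With Theorem 4.1, this shows that $\widetilde\Theta(\min\{d,\sqrt H\})$ cohorts are necessary and sufficient for a polynomial number of episodes.

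The hard instances are **locked CMDPs**. For at most $H/2$ transitions, the state runs a test on the labels, with $P^i$ updating it as if label $i$ had been read. During the test, actions have no effect and rewards are zero. Failure leads to a sink with reward $0$. Success leads to a *decision state*. There, a secret action $b\in\{1,2\}$ leads to an absorbing state with reward $1$, and any other action leads to the sink.

**Lemma 5.2.** *Let $H\ge8$ and fix a test that some context passes with probability at least $0.9$. Let $b$ be uniform, and let $q$ be the probability that the learner ever visits the decision state. Its output is $H/8$-optimal for all contexts with probability at most $(1+q)/2$.*

*Proof.* In that context, a policy that chooses $b$ with conditional probability at most $1/2$ loses at least $0.45(H/2-1)>H/8$. So no output works for both values of $b$. Until the decision state is visited, the run does not depend on $b$. ∎

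*Proof of Theorem 5.1.* Draw $u_1,\dots,u_T$ independently and uniformly from $\{\pm1\}^d$. Set
$$\gamma=\frac1{8\sqrt T},\qquad\kappa=\frac{32}{T\phi},\qquad n=\Big\lfloor \frac H8\Big\rfloor,\qquad\ell=\Big\lfloor\frac H{4T}\Big\rfloor .$$
For large $C$, the three terms in the definition of $\phi$ give, respectively,
$$8/d\le\kappa/4,\qquad n\kappa\ge2\phi,\qquad\gamma^2\ell\ge\phi/512.\tag{4}$$

The test has the following parts, in order. A failure ends it at once.

- The *collision check* reads $n$ pairs of labels. It passes if at most $n\kappa/2$ pairs have equal entries.
- For $t=1,\dots,T$, *gate $t$* reads $\ell$ labels. It passes if the average of $u_t(i)$ over them is at least $\gamma/2$.

The state stores the step, one counter and at most one label. So $O(dH^2)$ states suffice.

**Some context passes.** Let $I=\{i:\sum_tu_t(i)>0\}$. Each $i$ belongs to $I$ with probability at least $1/4$. A sum of $T$ random signs has mean absolute value at least $\sqrt{T/3}$, by Hölder's inequality and its fourth moment. By symmetry,
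$$\mathbb E\big[u_t(i)\mathbf 1\{i\in I\}\big]=\frac1{2T}\,\mathbb E\Big|\sum_{t'}u_{t'}(i)\Big|\ge2\gamma .$$
Apply Hoeffding's inequality across $i$. Except with probability $e^{-d/32}+Te^{-d/(128T)}\le1/12$, we have $|I|\ge d/8$ and $\sum_{i\in I}u_t(i)\ge\gamma d$ for all $t$.

The uniform distribution $x^*$ on $I$ then has collision probability $\|x^*\|_2^2\le\kappa/4$, and $\langle x^*,u_t\rangle\ge\gamma$ for all $t$. By the Chernoff and Hoeffding bounds, it fails the test with probability at most
$$e^{-n\kappa/12}+Te^{-\gamma^2\ell/8}\le0.1 .$$

**A context chosen without knowledge of $u_t$ rarely passes gate $t$.** Fix $x$. If $\|x\|_2^2>\kappa$, it passes the collision check with probability at most $e^{-n\kappa/8}$. Otherwise,
$$\Pr\nolimits_{u_t}\big(\langle x,u_t\rangle>\gamma/4\big)\le e^{-\gamma^2/(32\kappa)}=e^{-c_2\phi},\qquad c_2=2^{-16}.$$
When $\langle x,u_t\rangle\le\gamma/4$, the gate is passed with probability at most $e^{-\gamma^2\ell/32}$. By (4), an episode in context $x$ gets past gate $t$ with probability at most $2e^{-c_2\phi}$, averaged over $u_t$.

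**Each cohort reveals at most one more gate.** Let $B_t$ be the event that, for every $t'\le t$, no episode of cohort $t'$ passes gate $t'$. On $B_{t-1}$, no episode of the first $t-1$ cohorts has entered gate $t$. So $u_t$ is still uniform given $B_{t-1}$ and the contexts of cohort $t$. A union bound gives
$$\Pr(B_{t-1}\setminus B_t)\le2Ke^{-c_2\phi}.$$

On $B_T$ the decision state is never visited. Its overall probability of being visited is therefore $q\le2TKe^{-c_2\phi}$. Correctness and Lemma 5.2 require $2/3\le1/12+(1+q)/2$, that is, $q\ge1/6$. Hence $K\ge e^{c_2\phi}/(12T)\ge e^{c_2\phi/2}$ for large $C$. ∎

## 6 RUNNING TIME

Additional cohorts save episodes, but they save essentially no computation. We use two standard ingredients.

The *randomized exponential time hypothesis* (ETH) implies that no bounded-error algorithm decides 3-SAT with $N$ clauses in time $2^{o(N)}$ (Impagliazzo et al., 2001).

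The PCP theorem of Dinur (2007) gives a constant $\eta>0$ and a polynomial-time reduction. It maps such a formula to a 3-CNF with $n$ variables and at most $n$ clauses, where $N\le n\le N\,\mathrm{polylog}\,N$. Satisfiable formulas remain satisfiable. For an unsatisfiable input, every assignment violates at least an $\eta$ fraction of the new clauses.

**Theorem 6.1.** *Under randomized ETH, there is a constant $C$ such that no $1$-correct learner, with any number of cohorts, runs in time*
$$\mathrm{poly}(d,S,A,H)\cdot\exp\big((d+\sqrt H)/\log^C(dH)\big).$$

*Proof.* Apply the reduction and build a locked CMDP whose $d=2n$ labels are the literals. Let $w=\lceil n\log(30n)\rceil$. The test repeats the following check $n$ times:

1. Choose a uniformly random clause.
2. For each distinct variable in it, read $w$ labels and record the first that is a literal of that variable.
3. Fail if some variable has no record, or if the recorded values violate the clause.

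We can take $H=2n(3w+1)=O(n^2\log n)$, $S=\mathrm{poly}(n)$ and $A=2$.

Suppose the formula is satisfiable. The uniform distribution on the true literals of a satisfying assignment fails with probability at most $3ne^{-w/n}\le0.1$. By Lemma 5.2, a correct learner visits the decision state with probability at least $1/3$.

Suppose it is unsatisfiable, and fix any context. Assign the variables independently, each in proportion to the masses of its two literals, and arbitrarily if both are zero. A check passes with probability at most the chance that this assignment satisfies a random clause. That chance is at most $1-\eta$. So each episode reaches the decision state with probability at most $e^{-\eta n}$.

For large $C$, the stated time is $2^{o(N)}$. In the unsatisfiable case the learner therefore visits the decision state with probability $o(1)$. Simulating it a constant number of times and watching for such a visit decides 3-SAT in time $2^{o(N)}$. ∎

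The reduction never evaluates the output, so the theorem holds for every representation of $x\mapsto\hat\pi_x$.

## 7 DISCUSSION

We know of no earlier bounds for this problem. Table 1 compares our results with routine approaches: a grid or the barycenter for one cohort, and one layer per cohort for a polynomial sample size.

| Quantity | Routine approach | This paper |
|---|---|---|
| Episodes with one cohort | $\exp\widetilde O(\min\{d,H\})$ | $\exp\widetilde\Theta(\min\{d,\sqrt H\})$ |
| Cohorts for polynomially many episodes | $H$ | $\widetilde\Theta(\min\{d,\sqrt H\})$ |
| Running time | $\exp\widetilde O(\min\{d,H\})$ | $\exp\widetilde\Theta(\min\{d,\sqrt H\})$ |

*Table 1: Worst-case costs. The exponential entries omit polynomial factors. The lower bound on time assumes randomized ETH.*

### 7.1 RELATED WORK

**Contextual MDPs.** The closest works are Modi et al. (2018), Dann et al. (2019) and Modi and Tewari (2020). They bound mistakes, certificates or regret on the contexts that arrive, as do Levy et al. (2023) for general function classes. Deng et al. (2024), Qian et al. (2024) and Levy et al. (2026) measure performance under a context distribution. These guarantees do not cover every context after a finite trial. Choosing which contexts to experiment on has been studied in one-step problems, for example by Char et al. (2019).

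**Limited adaptivity.** Huang et al. (2022) and Zhang et al. (2022) limit how often the *policy* may change, and find that nearly $H$ batches are needed. We limit how often the *contexts* may be chosen, and the threshold falls to $\sqrt H$.

**Sources of the techniques.** Lemma 3.1 combines known-state exploration (Kearns and Singh, 2002) with the Occam bound (Blumer et al., 1987). Algorithm 1 samples and discards in the spirit of Clarkson (1995).

Replacing a convex combination by a sample is Maurey's method (Pisier, 1981). Sparse grids are used to optimize fixed-degree polynomials on the simplex by de Klerk et al. (2006). The use of $V^2$ in Lemma 3.2 is a form of the total-variance argument (Azar et al., 2013). A ratio like $\ell\log S/m$ also appears in streaming versions of the switching lemma (Jaeger and Tessaro, 2019).

Revealing one hidden direction per round goes back to Nemirovski (1994). Collision counting is the classical uniformity test (Goldreich and Ron, 2000). Here it prevents the learner from guessing a direction with a sparse context.

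### 7.2 SCOPE OF THE BOUNDS

The bounds leave a polylogarithmic gap in the exponent. Theorem 5.1 uses order $dH^2$ states, and we do not determine the trade-off for much smaller state spaces.

The difficulty comes from states that most contexts rarely reach. In the logit model of Modi and Tewari (2020), logits bounded by $B$ make every transition probability at least $e^{-2B}/S$. For constant $B$ this obstacle is absent, although their regret bound is better for the linear model.

## 8 CONCLUSION AND FUTURE WORK

A linear combination of MDPs admits efficient no-regret learning, yet finishing the learning takes superpolynomial time under randomized ETH. We determined this cost and the trade-off between episodes and cohorts, up to logarithms in the exponent. Two questions remain: the exact exponent as a function of $S$, and natural conditions on the base MDPs that allow a polynomial-time trial.

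## References

- Azar, Munos and Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Blumer, Ehrenfeucht, Haussler and Warmuth (1987). Occam's razor. *Information Processing Letters*.
- Char et al. (2019). Offline contextual Bayesian optimization. *NeurIPS*.
- Clarkson (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*.
- Csiszár (1975). I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*.
- Dann, Li, Wei and Brunskill (2019). Policy certificates: Towards accountable reinforcement learning. *ICML*.
- de Klerk, Laurent and Parrilo (2006). A PTAS for the minimization of polynomials of fixed degree over the simplex. *Theoretical Computer Science*.
- Deng, Cheng, Zou and Liang (2024). Sample complexity characterization for linear contextual MDPs. arXiv:2402.02700.
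- Dinur (2007). The PCP theorem by gap amplification. *JACM*.
- Goldreich and Ron (2000). On testing expansion in bounded-degree graphs. *ECCC*.
- Huang, Chen, Zhao, Qin, Jiang and Liu (2022). Towards deployment-efficient reinforcement learning: Lower bound and optimality. *ICLR*.
- Impagliazzo, Paturi and Zane (2001). Which problems have strongly exponential complexity? *JCSS*.
- Jaeger and Tessaro (2019). Tight time-memory trade-offs for symmetric encryption. *EUROCRYPT*.
- Kearns and Singh (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*.
- Levy, Cohen, Cassel and Mansour (2023). Efficient rate optimal regret for adversarial contextual MDPs using online function approximation. arXiv:2303.01464.
- Levy, Rosenberg, Cohen and Mansour (2026). Towards minimax optimal regret bounds for stochastic contextual MDPs. arXiv:2612.39355.
- Modi, Jiang, Singh and Tewari (2018). Markov decision processes with continuous side information. arXiv:1711.05726.
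- Modi and Tewari (2020). No-regret exploration in contextual reinforcement learning. *UAI*. arXiv:1903.06187.
- Nemirovski (1994). On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*.
- Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Qian, Hu and Simchi-Levi (2024). Offline oracle-efficient learning for contextual MDPs via layerwise exploration-exploitation tradeoff. arXiv:2405.17796.
- Zhang, Jiang, Zhou and Ji (2022). Near-optimal regret bounds for multi-batch reinforcement learning. *NeurIPS*.

## A PROOF OF LEMMA 3.1

Draw $n=\lceil(S+\log(2/\delta))/\xi\rceil$ contexts from $\mu$. There are at most $2^S$ sets of the form $\{x:F_{\mathcal K'}(x)>3\xi\}$. Except with probability $2^Se^{-\xi n}\le\delta/2$, the sample meets each one that has mass greater than $\xi$. It therefore suffices to end with $F_{\mathcal K'}(x)\le3\xi$ at every sampled context.

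For each sampled $x$, let $x^i=(1-1/H)x+e_i/H$, and schedule $S$ passes. A pass consists of $N$ episodes in each of $x,x^1,\dots,x^d$. The whole list is fixed before any episode is played.

At the start of a pass, compute a policy maximizing the estimated probability of leaving the current known set in context $x$. Use it throughout the pass. At the first unknown state of an episode, play a uniformly random action and record the outcome.

After the pass, add a state to the known set if each of its actions has at least $N_0$ records in each of the $d+1$ contexts. Estimate its parameters from the first $N_0$ records, using
$$P^i=HP_{x^i}-(H-1)P_x,\qquad r^i=Hr_{x^i}-(H-1)r_x .$$
Then project onto the simplex in $\ell_1$, and onto $[0,1]$, which at most doubles the errors. By Hoeffding's inequality and a union bound, a polynomial $N_0$ makes all new estimates $\xi$-accurate, except with probability $\delta/4$.

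Suppose a pass starts with $F_{\mathcal K}(x)>3\xi$ for the current set $\mathcal K$. By (2), its policy escapes with probability greater than $\xi$. So some $s$ is the first unknown state with probability at least $\xi/S$. By (1), each pair $(s,a)$ is recorded with probability at least $\xi/(eSA)$ per episode, in each of the $d+1$ contexts. A polynomial $N$ ensures that every such pass adds a state, except with total probability $\delta/4$.

At most $S$ states can be added, and escape probabilities never increase. After its $S$ passes, each sampled context therefore has escape probability at most $3\xi$. ∎

## B PROOF OF LEMMA 3.2

We first need an elementary inequality. Let $Y\in[0,B]$ have mean $y$ and variance $\sigma^2$, and put $Z=(y^2-Y^2)/(4B^2)$. Then
$$Z\le1,\qquad\mathbb EZ=-\frac{\sigma^2}{4B^2},\qquad\mathbb EZ^2\le\frac{\sigma^2}{4B^2}.$$
Since $e^z\le1+z+z^2$ for $z\le1$, we get $\mathbb Ee^Z\le1$. For $m$ independent copies, Markov's inequality gives
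$$\Pr\Big(\frac1m\sum_{j}Y_j^2<y^2-\frac{4B^2\Lambda}{m}\Big)\le e^{-\Lambda}=\frac1{2S}.\tag{5}$$

The *deadline* is the step $\ell$ transitions after $s$, or step $H$ if that comes first. Let $V(s')$ be the largest probability in $M_x$ of escaping from $s'$ by the deadline. Thus $V(s)=F(x)$.

Call a state *live* if it lies in $\mathcal K$ and precedes the deadline. On live states, $V(s')=\max_aP_xV(s',a)$. Let $\pi$ choose a maximizing action. Stop each trajectory at its first state that is not live. This takes at most $\ell$ transitions, and the value of $V$ there is the indicator of escape.

For a live $s'$, write $Y(i)=P^iV(s',\pi(s'))$. Its mean under $i\sim x$ is $V(s')$. Let $i_1,\dots,i_m$ be the sampled labels.

**Part (a).** Apply (5) with $B=1$ at every live state. With probability at least $1/2$, all of them satisfy
$$P_{\hat x}(V^2)(s',\pi(s'))\ge\frac1m\sum_jY(i_j)^2\ge V(s')^2-\frac{4\Lambda}m .$$
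The first step is Jensen's inequality. Iterating along the stopped trajectory of $\pi$ in $M_{\hat x}$ proves (a).

**Part (b).** It suffices to show that, with probability at least $1/2$, every live state satisfies
$$P_{\tilde x}(V^\lambda)(s',\pi(s'))\ge e^{-17\lambda\Lambda/m}\,V(s')^\lambda.\tag{6}$$
Iterating (6) then proves the claim. We may assume $V(s')>0$. Note that $\lambda\ge2$, so the left side is at least $\sum_i\tilde x_iY(i)^\lambda$.

If some label has $Y(i)\ge2V(s')$, its term alone is at least $V(s')^\lambda$, because $\tilde x_i\ge2^{-\lambda}$.

Otherwise apply (5) with $B=2V(s')$. Except with probability $1/(2S)$, the power mean inequality gives
$$\sum_i\tilde x_iY(i)^\lambda\ge\frac m{m+1}\Big(\frac1m\sum_jY(i_j)^2\Big)^{\lambda/2}\ge e^{-1/m}\Big(1-\frac{16\Lambda}m\Big)^{\lambda/2}V(s')^\lambda .$$
This implies (6), since $1-z\ge e^{-2z}$ on $[0,1/2]$ and $\lambda\Lambda\ge1$. A union bound over states completes the proof.

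**Part (c).** Let $W=1+e^GV$. Then $W(s)\le2$, and $P_xW(s',a)\le W(s')$ for every live $s'$ and every action $a$. The product
$$\prod_{j=1}^m\frac{P^{i_j}W(s',a)}{W(s')}$$
has mean at most one. With probability at least $1-SAe^{-G}$, all these products are at most $e^G$. On that event, Jensen's inequality gives
$$P_{\hat x}(\log W)(s',a)\le\frac1m\sum_j\log P^{i_j}W(s',a)\le\log W(s')+\frac Gm .$$
Under any policy in $M_{\hat x}$, the expected final value of $\log W$ is therefore at most $\log2+\ell G/m$. That value is nonnegative, and it is at least $G$ on escape. Dividing by $G$ proves (c). ∎
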